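# Routing Without Residual Energy Information in Ad-hoc Networks with Randomized Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract—** Competitive routing algorithms for energy-constrained networks weight each link by the energy left at its transmitter. We ask whether this information is needed at all. We give an algorithm that observes only which nodes have stopped transmitting, and in what order. Suppose that each node stops at an independent random level of energy use, drawn from a suitable distribution. Suppose also that messages are small, admission control is allowed, and every stop becomes known before the next message. Then, in any directed network of $n$ fixed-power nodes, the expected amount of data carried is within a factor $O(\log^3 n)$ of the off-line optimum. With variable power the factor is $O(\log^3 n\,\log 2\rho)$, provided that each power level is switched off separately. Here $\rho$ is the ratio of the largest link energy to the smallest. For algorithms whose routing tables depend only on the history of the topology, we show that the ratio is polynomial if the batteries are identical, or if such randomized batteries are used with variable power and each node stops as a whole.

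## I. INTRODUCTION

Kar, Kodialam, Lakshman and Tassiulas [1] studied how much data a battery-powered network can carry when future messages are unknown. Their algorithm CMAX uses link weights that are exponential in the fraction of energy spent by the transmitter. For small messages and with admission control, it is $O(\log n\rho)$-competitive.

They distinguish two kinds of information. Changes of topology, such as a node running out of energy, are rare and can be announced to everyone. Residual energies change with every message and are costly to distribute. For the second kind they propose limited flooding, which they evaluate by simulation.

This paper asks whether the first kind of information is enough by itself. At first sight it is not. A node that has run out of energy reveals its load too late to be protected, and the surviving nodes reveal nothing.

We show that topology is enough when the batteries are slightly random. A heavily used part of the network then loses a few nodes early, and these losses are a sample of the traffic. Our algorithm, TMAX, infers from this sample which paths are being used, and raises the weights of the other nodes on those paths. No source has to count its messages, no path is probed, and no energy value is transmitted.

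Our results are as follows.

- With small messages, admission control, and suitably randomized stopping levels, TMAX is $O(\log^3 n)$-competitive in every directed fixed-power network, for arbitrary unequal batteries. With variable power and a separate stopping level for each power level, the ratio grows by a factor $O(\log 2\rho)$ (Theorem 1).
- Randomness in the routing tables cannot replace randomness in the batteries. With identical batteries, every algorithm whose tables depend only on the history of the topology has worst-case ratio at least $n^{1/3-\varepsilon}$ (Theorem 2).
- For such algorithms, the random batteries of Theorem 1 do not suffice under variable power if each node stops as a whole. The ratio is then $\Omega(\sqrt\rho)$ (Theorem 3).

Throughout, announcements of topology changes are assumed to be free and to arrive before the next message.

Section II reviews earlier work and Section III defines the problem. Section IV presents the algorithm and its competitive bound, and Section V discusses implementation. Section VI states the lower bounds and Section VII concludes. The proofs are in the appendices.

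## II. RELATED WORK

Exponential weights for on-line throughput maximization are due to Awerbuch, Azar and Plotkin [2], and were adapted to node energies in [1]. Goel, Meyerson and Plotkin [3] analyze such weights when several decision makers hold stale load information. All these algorithms rely on measurements of resources that are still in use.

Räcke and Rosén [4] obtain polylogarithmic ratios using only the loads along a single path. Their method is built on oblivious routing in undirected networks with link capacities. With node capacities or directed links, oblivious routing has polynomial lower bounds, both for congestion [5] and, in a client-server model, for throughput [6]. Li, Harms and Holte [7] compute the best oblivious energy-aware routing of a given network by linear programming. Bounded greedy routing [8] needs only the surviving topology, but its guarantee in general graphs is polynomial. We know of no earlier polylogarithmic guarantee for directed or node-capacitated networks that uses no load measurements.

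The closest information model is that of allocation with unknown budgets, studied by Mehta and Panigrahi [9] and Udwani [10]. There too the algorithm is told when a resource is exhausted, and in [9] the budgets are in effect random. However, one decision maker sees all requests, and each request uses one resource, so the greedy rule is already 2-competitive. In our problem a request uses a whole path, and the routing tables are computed without seeing any request.

Our traffic estimates use multiplicative promotions and demotions, as in Littlestone's Winnow [11], and are analyzed with a relative entropy potential [12]. The lower bounds force routes by using directions on a sphere [13], [14], in the manner of the integrality gap constructions of [15]. The random splitting of the lines through a point into two classes is borrowed from Ramsey theory [16].

## III. THE TOPOLOGY-ONLY ROUTING PROBLEM

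### A. System Model

We use the energy model of [1]. The network is a directed graph on $n\ge2$ nodes, and node $i$ has initial energy $E_i$. Message $k$ has source $s_k$, destination $d_k$ and length $l_k$. Sending it over link $(i,j)$ costs node $i$ the energy $l_ke_{ij}$. Messages arrive one at a time, and each is either rejected or sent along one simple path. We write $\rho=\max e_{ij}/\min e_{ij}$, and $\log$ denotes the logarithm to base 2.

The links leaving node $i$ are divided into $J_i$ *groups*, so that energies within a group differ by a factor of at most 2. Let $J=\max_i J_i$. We can always arrange that $J\le 1+\log\rho$. In a *fixed-power* network $e_{ij}$ depends only on $i$, so $J=1$ and a group is simply a node.

If $r$ is a group of node $i$ with largest link energy $e_r$, its *budget* is

$$c_r=\frac{E_i}{2J_ie_r}.$$

Its *utilization* is the total length sent over its links, divided by $c_r$.

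Each group has a *cut-off* $\theta_r\in(0,1]$, fixed before operation. The group *goes down* right after the transmission that brings its utilization to $\theta_r$ or more. Its links cannot be used again. If no message is longer than the smallest budget, utilizations stay below 2, and so no node spends more than $E_i$.

When $r$ goes down, all nodes receive a *notice* containing only the name $r$. Notices are received in the order in which they occur, and before the next message arrives. The graph and the budgets are common knowledge.

We call the cut-offs *$\eta$-spread* if they are independent and each has a density on $(0,1]$ that lies between

$$\tfrac12\eta\alpha^{\eta-1}\quad\text{and}\quad 2\eta\alpha^{\eta-1} \tag{1}$$

at every point $\alpha$. One example is $\theta_r=U^{1/\eta}$ with $U$ uniform, whose mean is $\eta/(\eta+1)$. Another is the unit-scale Weibull law of shape $\eta$, conditioned on being at most 1.

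### B. Routing Objectives

An algorithm is *table-driven* if it draws the route, or the rejection, of each message independently from a distribution that depends only on

- the endpoints and length of the message,
- the sequence of notices so far, and
- a random seed common to all nodes.

The messages are chosen by an adversary who sees the notices but not the cut-offs. Their number is bounded, but the bound is arbitrary.

Let $L$ be the total length carried by the algorithm. Let $L_{opt}$ be the largest total length that can be carried off-line from the same sequence, using the full energies $E_i$ and ignoring groups and cut-offs. The *competitive ratio* is the worst-case value of $\mathbb E L_{opt}/\mathbb E L$.

## IV. A TOPOLOGY-ONLY COMPETITIVE ALGORITHM

### A. The Algorithm

Let $h=\max(7,\lceil\log n\rceil)$, let $\eta\ge h$, and put

$$p_0=2^{-h},\qquad \xi=\frac{p_0}{2^{11}\eta^2n^4}.$$

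Each group $r$ has a *price* $p_r$, initially $p_0$. The group is *open* as long as $p_r\le 2^{-7}$ and its notice has not been processed.

The algorithm also keeps a list, initially empty, of all paths that have appeared in its routing table. Each listed path $P$ has a number $x_P$, which estimates the length sent along it. We write $r\in P$ if $P$ uses a link of group $r$, and define

$$c(P)=\min_{r\in P}c_r,\qquad z_r=\frac1{c_r}\sum_{P\ni r}x_P .$$

Thus $z_r$ estimates the utilization of $r$. Step 3 below is run once at the start. After that, Steps 1–3 are run for each notice.

**Algorithm TMAX** (on a notice for group $r$)

- **Step 1.** If $r$ is open, *promote* it: multiply $x_P$ by $\mathrm e^{1/\eta}$ for every listed $P\ni r$. From now on $r$ is not open.
- **Step 2.** While some open group $g$ has $z_g>p_g^{1/\eta}$, *demote* it: multiply $x_P$ by $\exp(-2^{-7}p_g/\eta)$ for every listed $P\ni g$, and then double $p_g$.
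- **Step 3.** Give each link of an open group $g$ the weight $p_g-p_0$, and delete all other links. For each source-destination pair find a shortest simple path. If there is one of weight at most 1, make it the table entry of the pair. Otherwise the entry is "reject". Add each table path $P$ that is not yet listed to the list, with $x_P=\xi c(P)$.

All choices are made by a fixed rule. A message follows the table entry in force when it arrives. Hence TMAX is deterministic and table-driven.

The price of a group is meant to track $u^\eta$, where $u$ is its true utilization. This quantity grows steeply, like a CMAX weight. By (1) it is also, up to a factor of 2, the probability that the cut-off is below $u$. The loss of a cheap group therefore suggests that its traffic was underestimated, and Step 1 raises the estimate of every path that could be responsible. Some of these paths may have carried nothing. Step 2 lowers the estimates each time they cause a price to rise, which limits the damage from such errors.

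### B. Competitive Bound

**Theorem 1:** Let the cut-offs be $\eta$-spread with $\eta\ge h$, and let every message satisfy

$$l_k\le\frac{\gamma}{\eta}\min_r c_r,\qquad \gamma=2^{-17}. \tag{2}$$

Put $K=\eta^2\ln(2/\xi)+162\eta=O(\eta^2\log n\eta)$. Then TMAX satisfies

$$\mathbb E L_{opt}\le(1+2^{20}JK)\,\mathbb E L .$$

Moreover, the expected total budget of the groups that go down is at most $2^{18}K\,\mathbb E L$.

The proof is in Appendix I. For $\eta=h$ the ratio is $O(\log^3n)$ in fixed-power networks and $O(\log^3n\,\log2\rho)$ in general. There is no additive term, and no dependence on how unequal the batteries are. When $J=1$, condition (2) asks that every battery hold $\Omega(\log n)$ messages, which is the form of the size condition in [1].

## V. IMPLEMENTATION ISSUES

### A. Source of the Randomness

Cut-offs can be programmed before deployment. A node then needs one counter for each of its groups.

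In a fixed-power network the randomness may instead come from the batteries. Suppose that a battery of nominal energy $c_ie_i$ really holds $\theta_ic_ie_i$, and that a failing node completes its current transmission. If the $\theta_i$ are $\eta$-spread, Theorem 1 applies with $E_i=2c_ie_i$, which only strengthens the off-line benchmark. In this case even the node itself need not know its residual energy. TMAX uses $\eta$, but not the cut-offs or their exact distributions.

### B. Computation and Communication

The table is a function of the sequence of notices, so every node can compute it separately. Step 3 runs at most $n^2$ times, and therefore at most $n^4$ paths are listed. Each group is demoted at most $h$ times. The total number of arithmetic operations is thus polynomial in $n$, however many messages arrive. Routing a message takes one table lookup.

A fixed-power node causes at most one notice in its life. If all budgets equal $c$ and $\eta=h$, Theorem 1 also bounds the expected number of notices by $O(\log^3n)\,\mathbb EL/c$.

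The constants have not been optimized, and we make no claim about performance at practical network sizes.

## VI. PERFORMANCE LIMITS

Both bounds in this section use unit messages and hold for arbitrarily large batteries. They hold even if the algorithm knows the cut-offs and the off-line solution must obey them. The proofs are in Appendix II.

### A. Effect of Nearly Identical Batteries

**Theorem 2:** For every $\varepsilon>0$ there are networks with arbitrarily large $n$, unit link energies and equal batteries, with the following property. If, with probability at least $1-2/n$, all cut-offs lie in $[1-1/n,1]$, then every table-driven algorithm has competitive ratio at least $n^{1/3-\varepsilon}$.

This includes the case in which all cut-offs equal 1. It also includes $\eta$-spread cut-offs with $\eta=2n\ln n$. Some polynomial dependence on $\eta$ in Theorem 1 is therefore unavoidable for table-driven algorithms.

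### B. Effect of Variable Transmit Power

Suppose now that links are not grouped. Instead, node $i$ goes down as a whole once it has spent energy $\theta_iE_i/2$.

**Theorem 3:** For arbitrarily large $\rho$ there are networks with $n=O(\rho^7)$ nodes, link energies in $\{1,\rho\}$ and equal batteries, with the following property. If nodes go down as a whole and, with probability at least $1-2/n$, all cut-offs are at least $1/4$, then every table-driven algorithm has competitive ratio $\Omega(\sqrt\rho)$.

By (1), the hypothesis holds for all $\eta$-spread cut-offs with $\eta\ge\log n$. On the same networks, two groups per node give the ratio $O(\log^3n)$ by Theorem 1.

## VII. CONCLUDING REMARKS

With suitably random cut-offs and small messages, the sequence of topology changes carries enough information for polylogarithmically competitive routing in any directed network. With identical batteries, no table-driven algorithm has such a guarantee.

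Two questions remain open. The first is whether $O(\log^3n)$ can be reduced to the logarithmic ratio that is available with full energy information. The second is whether identical batteries can be handled when sources remember their own traffic, a case that Theorem 2 does not cover.

## APPENDIX I: PROOF OF THEOREM 1

Let $f_P$ be the total length sent along $P$ during the whole run, so that $L=\sum_Pf_P$. Let $u_r=\sum_{P\ni r}f_P/c_r$ be the final utilization of $r$. By (2), $u_r\le1+\gamma/\eta$, and hence $f_P\le2c(P)$. Using the final prices, define

$$D=\sum_{r\text{ promoted}}c_r,\qquad \Phi=\sum_rc_r(p_r-p_0).$$

For a price $p\ge p_0$, put

$$t(p)=p^{1/\eta},\qquad T(p)=\mathrm e^{3/\eta}t(p),\qquad S(p)=\mathrm e^{-2/\eta}t(p).$$

Since $\eta\ge h\ge7$, we have $t(p)\ge1/2$ and $S(p)\ge1/3$. Finally, with $y_+=\max(y,0)$, define

$$X=\sum_{\text{promotions}}c_r\,\eta\,(T(p)-\theta_r)_+,\qquad Y=\sum_{\text{demotions}}c_r\,p\,\eta\,(u_r-S(p))_+ .$$

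In each term, $r$ is the group concerned and $p$ is its price just before the operation. The sums $X$ and $Y$ account for operations that may move the estimates in the wrong direction.

We first bound $D$ and $\Phi$ in terms of $L$, $X$ and $Y$. We then bound $X$ and $Y$ in expectation. Last, we bound $L_{opt}$ in terms of $D$ and $\Phi$.

**Lemma 4:** In every run,

$$\tfrac12D+2^{-9}\Phi\le X+2^{-7}Y+\eta^2L\ln(2/\xi)+2^{-11}(D+\Phi).$$

*Proof:* Let $x_P^0=\xi c(P)$, and regard $x_P$ as equal to $x_P^0$ before $P$ is listed. Summing over all paths that are ever listed, define

$$\Psi=\sum_P\Big(x_P-x_P^0-f_P\ln\frac{x_P}{x_P^0}\Big).$$

Initially $\Psi=0$, and only promotions and demotions change it.

Consider a promotion of $r$ at price $p$, and write $t=t(p)$. Just before the latest Step 3 we had $z_r\le t$. That step added at most $n^4\xi\le t/\eta$ to $z_r$, so now $z_r\le \mathrm e^{1/\eta}t$. Every path through $r$ that ever carries traffic is already listed, and $u_r\ge\theta_r$. Therefore

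$$\Delta\Psi=c_r\Big((\mathrm e^{1/\eta}-1)z_r-\frac{u_r}{\eta}\Big)\le\frac{c_r}{\eta}\big(\mathrm e^{2/\eta}t-\theta_r\big).$$

Since $T(p)-\mathrm e^{2/\eta}t\ge t/\eta\ge1/(2\eta)$, this gives

$$\eta^2\Delta\Psi\le c_r\big(\eta(T(p)-\theta_r)_+-\tfrac12\big). \tag{3}$$

Next consider a demotion of $r$ at price $p$, and let $\mu=2^{-7}p/\eta\le1/\eta$. Here $z_r>t$, and the listed paths through $r$ have $\sum f_P\le c_ru_r$. Using $1-\mathrm e^{-\mu}\ge\mu\mathrm e^{-\mu}$, we get

$$\Delta\Psi\le c_r\big(\mu u_r-(1-\mathrm e^{-\mu})z_r\big)\le c_r\mu\big(u_r-\mathrm e^{-1/\eta}t\big).$$

Since $\mathrm e^{-1/\eta}t-S(p)\ge S(p)/\eta\ge1/(4\eta)$, this gives

$$\eta^2\Delta\Psi\le2^{-7}c_r\,p\,\big(\eta(u_r-S(p))_+-\tfrac14\big). \tag{4}$$

The prices at which $r$ is demoted add up to its final price minus $p_0$. Summing (3) and (4), the final value of $\Psi$ satisfies

$$\eta^2\Psi\le X-\tfrac12D+2^{-7}Y-2^{-9}\Phi. \tag{5}$$

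We now bound $\Psi$ from below. A path whose estimate never changed contributes zero. For $f>0$, the function $x-f\ln(x/x^0)$ is smallest at $x=f$. Since $f_P/x_P^0\le2/\xi$, any other path contributes at least $-f_P\ln(2/\xi)-x_P^0$. This is also true when $f_P=0$.

Such a path contains a promoted or demoted group $r$, so $x_P^0\le\xi c_r\le\xi(D+\Phi)/p_0$. There are at most $n^4$ listed paths, and hence

$$\eta^2\Psi\ge-\eta^2L\ln(2/\xi)-2^{-11}(D+\Phi).$$

Together with (5), this proves the lemma. ■

For the next two lemmas we follow the run one transmission, or *hop*, at a time. The state of TMAX depends only on the sequence of notices. We may therefore regard each notice as processed before the next hop, while the message in transit keeps its path. Call a hop on group $r$ *open* if $r$ is open when it starts. A group is promoted exactly when it goes down at an open hop.

Fix the adversary's random choices. The *history* before a hop consists of the messages so far, including the current one, and the record of which earlier hops produced notices. The cut-off vectors that produce a given history form a product of intervals. Consequently:

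(∗) Given the history before a hop on $r$, the cut-off $\theta_r$ has its original law conditioned on $\theta_r>a$, where $a$ is the current utilization of $r$.

**Lemma 5:** $\mathbb EX\le162\eta\,\mathbb EL+2^{-10}\,\mathbb E\Phi$.

*Proof:* Consider an open hop on $r$ with message length $l$, current utilization $a$ and current price $p\le2^{-7}$. Write $T=T(p)$. The hop contributes $c_r\eta(T-\theta_r)_+$ to $X$ if $\theta_r\le a+l/c_r$, and nothing otherwise.

If $a\ge T$, the contribution is zero. If $a<T$, then (1) gives

$$\Pr(\theta_r>a)\ge1-2T^\eta=1-2\mathrm e^3p\ge\tfrac12 .$$

By convexity, $\eta\alpha^{\eta-1}(T-\alpha)\le T^\eta$ for $0\le\alpha\le T$. By (∗) and (1), the conditional expectation of the contribution is therefore at most

$$2c_r\int_a^{a+l/c_r}\eta(T-\alpha)_+\,2\eta\alpha^{\eta-1}\,d\alpha\le4\eta lT^\eta\le81\,\eta\,l\,p. \tag{6}$$

When a message is accepted, the prices on its path sum to at most $1+np_0\le2$. Let $\Delta_r$ be the increase of $p_r$ while this message is in transit. A simple path uses each group at most once. By (2), the sum of $lp$ over the hops of the message is at most

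$$2l+l\sum_r\Delta_r\le2l+\frac\gamma\eta\sum_rc_r\Delta_r .$$

Over all messages this adds up to at most $2L+\gamma\Phi/\eta$. The lemma follows from (6) and $81\gamma\le2^{-10}$. ■

**Lemma 6:** $\mathbb EY\le30\,\mathbb ED$.

*Proof:* Fix a group $r$, and write $u=u_r$ and $V=\mathrm e^2u^\eta$. Let $Y_r$ be its contribution to $Y$. If $u>S(p)$, then $p<V$ and

$$\eta(u-S(p))\le\eta u\ln\frac u{S(p)}=u\ln\frac Vp .$$

The demotions of $r$ occur at distinct powers of two, and $p\ln(V/p)\le2\int_{p/2}^p\ln(V/y)\,dy$. Hence

$$Y_r\le2c_ru\int_0^V\ln(V/y)\,dy=2\mathrm e^2c_ru^{\eta+1}. \tag{7}$$

Let $b$ be the smaller of 1 and the utilization of $r$ after its last open hop, with $b=0$ if there is none. At most one hop on $r$ is not open, namely a hop of the message in transit when $r$ ceased to be open. Together with $u\le1+\gamma/\eta$, this gives $u\le b+\gamma/\eta$.

If $Y_r>0$, then $u>1/3$, so $b\ge1/4$ and $u\le b(1+4\gamma/\eta)$. Let $F$ be the distribution function of $\theta_r$. By (7) and (1), in all cases

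$$Y_r\le2\mathrm e^{2+8\gamma}c_rb^\eta\le15c_rb^\eta\le30c_rF(b). \tag{8}$$

By (∗), an open hop that raises the utilization of $r$ from $a$ to $a'$ brings $r$ down with conditional probability

$$\frac{F(a')-F(a)}{1-F(a)}\ge F(a')-F(a).$$

The open hops form an initial segment of the hops on $r$, so these differences add up to $F(b)$. Thus $\Pr(r\text{ is promoted})\ge\mathbb EF(b)$. Taking expectations in (8) and summing over $r$ proves the lemma. ■

**Lemma 7:** In every run, $L_{opt}\le L+4J(D+2^7\Phi)$. The groups that go down have total budget at most $D+2^7\Phi$.

*Proof:* Using the final prices, let $y_r=2^7(p_r-p_0)$, plus 1 if $r$ was promoted. Then $\sum_rc_ry_r=D+2^7\Phi$. A group that is not open at the end was either promoted or has price $2^{-6}$. In both cases $y_r\ge1$, which proves the second claim.

Suppose that TMAX rejects a message. At that time every path between its endpoints either uses a group that is not open or has weight above 1. Prices never fall and groups never reopen, so every such path $P$ has $\sum_{r\in P}y_r\ge1$.

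Each link in a group $r$ of node $i$ has energy at least $e_r/2$. The off-line solution therefore sends length at most $2E_i/e_r\le4Jc_r$ through $r$. It follows that the messages it carries and TMAX rejects have total length at most $\sum_r4Jc_ry_r$. ■

Take expectations in Lemma 4 and substitute Lemmas 5 and 6. Since $\frac12-\frac{30}{128}-2^{-11}\ge\frac14$, we obtain

$$\tfrac14\mathbb ED+2^{-11}\mathbb E\Phi\le K\,\mathbb EL .$$

Hence $\mathbb E(D+2^7\Phi)\le2^{18}K\,\mathbb EL$, and Theorem 1 follows from Lemma 7. ■

## APPENDIX II: PROOFS OF THEOREMS 2 AND 3

Both networks are built from the same system of lines. Fix an integer $\nu\ge3$ and let $B$ be large. The vectors of $\{0,\dots,B-1\}^\nu$ have at most $\nu B^2$ different Euclidean norms. Hence there is a set $Q$ of $q\ge B^{\nu-2}/\nu$ such vectors with equal norms.

For an integer $H\ge2$, let $M=HB$ and $W=M^\nu$. A *point* is a pair $(i,x)$ with $1\le i\le H$ and $x\in\mathbb Z_M^\nu$, and $i$ is its *layer*. A *line* is a set $\{(i,x+iv):1\le i\le H\}$ with $v\in Q$. There are $HW$ points and $qW$ lines. Each point lies on $q$ lines, and two points in consecutive layers lie on at most one line. We fix an order of the lines.

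**Lemma 8:** Suppose that $x_{i+1}-x_i\in Q$ for $1\le i<H$, and that $(1,x_1)$ and $(H,x_H)$ lie on a line $\ell$. Then all the points $(i,x_i)$ lie on $\ell$.

*Proof:* Let $\ell$ have direction $v$. The sum of the $H-1$ steps equals $(H-1)v$ modulo $M$. All coordinates on both sides lie in $[0,M)$, so equality holds over the integers. Thus $v$ is an average of vectors with the same norm as $v$. By strict convexity they all equal $v$. ■

In both networks, each line will have its own source and destination, joined by a unique path, its *route*. The adversary takes the lines in order and presents a block of $R$ unit messages for each. A line is *used* if one of its messages is accepted. A run is *regular* if, for every used line, some node of its route goes down during its block.

**Lemma 9:** For every table-driven algorithm, the probability of a regular run tends to 1 as $R\to\infty$.

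*Proof:* Fix the seed and the cut-offs. There are finitely many lines and sequences of notices, so all positive acceptance probabilities exceed some $\pi>0$. Within a block, the acceptance probability stays constant until a notice occurs. If it is zero, the line is not used. Otherwise a notice occurs with probability tending to 1, because a bounded number of acceptances forces one. Dominated convergence over the seed and the cut-offs completes the proof. ■

Let $c$ be any positive multiple of 8. In both networks $n\ge qW$, and no algorithm obeying the cut-offs can carry more than $c$ messages on a line. Runs that are irregular, or that violate the hypothesis on the cut-offs, therefore contribute at most

$$(2/n+o(1))\,qWc\le2c+o(1) \tag{9}$$

to $\mathbb EL$ as $R\to\infty$.

### A. Proof of Theorem 2

Take $H=2\lceil\log2q\rceil$. At each point, label each line through it "row" or "column", using independent fair coins. Replace the point by a grid with one node for each row-column pair. A row visits its nodes in the order of the columns, and a column visits its nodes in the order of the rows.

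Each line $\ell$ also has private nodes $w_{\ell,0},\dots,w_{\ell,H}$. Its route starts at $w_{\ell,0}$ and ends at $w_{\ell,H}$. Between $w_{\ell,i-1}$ and $w_{\ell,i}$ it traverses its row or column in its grid of layer $i$, or takes a direct link if that grid is empty. The network consists of the links of these routes, all of energy 1. Every node has $E_i=2c$, so its budget is $c$. Each node lies on at most two routes.

*Routes are unique.* A path from $w_{\ell,0}$ to $w_{\ell,H}$ visits one private node $w_{\ell_i,i}$ for each $i$, and the lines $\ell_{i-1}$ and $\ell_i$ share a point in layer $i$. By Lemma 8 all these points lie on $\ell$, so every $\ell_i$ equals $\ell$. Inside a grid neither coordinate can decrease. A path that enters and leaves by the same row, or by the same column, must therefore stay in it.

*Few routes are disjoint.* Fix $2W$ lines, and let $m_a$ of them pass through point $a$, so that $\sum_am_a=2WH$. Their routes are pairwise disjoint only if, at every point, those passing through it have the same label. This has probability at most

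$$\prod_a2^{1-m_a}=2^{-HW}\le(2q)^{-2W}.$$

There are at most $(\mathrm eq/2)^{2W}$ sets of $2W$ lines. We can therefore fix the labels so that no $2W$ routes are pairwise disjoint.

*The on-line algorithm carries little.* Consider a regular run with all cut-offs in $[1-1/n,1]$, and put $\Delta=c/n$. No node transmits more than $c$ messages, and a node that goes down has transmitted at least $c-\Delta$. Call a used line *heavy* if its route is disjoint from those of all earlier heavy lines, and *light* otherwise.

We claim that the $j$th heavy line carries at least $c-j\Delta$ messages, and that a light line preceded by $j$ heavy lines carries at most $j\Delta$. The proof is by induction over the lines.

- A light line preceded by $j$ heavy lines shares a node with one of them. That line carried at least $c-j\Delta$, so at most $j\Delta$ remains.
- During the block of the $j$th heavy line, some node of its route goes down. The only other line through that node, if it was used earlier, is light and carried at most $(j-1)\Delta$. The heavy line thus carried at least $c-\Delta-(j-1)\Delta$.

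There are fewer than $2W$ heavy lines, so

$$L\le2Wc+qW\cdot2W\Delta\le4Wc.$$

By (9), $\mathbb EL\le5Wc$ for large $R$. An off-line solution can send $c/4$ messages on every line without reaching any of these cut-offs. The ratio is therefore $\Omega(q)$.

Finally, for fixed $\nu$ and $B\to\infty$,

$$n\le(H+1)qW+HWq^2/4\le q^{3+2/(\nu-2)+o(1)}.$$

Choosing $\nu$ large enough proves the theorem. ■

### B. Proof of Theorem 3

Take $\nu=3$, $H=q$ and $\rho=8q$. The nodes are the $qW$ points, together with a private source and destination for each line. Thus $n=3qW=O(q^7)$. The route of a line runs from its source through its points to its destination, and the network consists of these links. Different routes share no link, and routes are unique by Lemma 8.

Each line *owns* one of its points, chosen uniformly and independently. The link by which its route leaves that point has energy $\rho$. All other links have energy 1. Every node has $E_i=2\rho c$, so a line can carry at most $c$ messages before its owned point is down.

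Call a set of lines *compatible* if none of them owns a point of a later one. Fix a set of $\tau=\lceil2W\sqrt q\,\rceil$ lines. For each line $\ell$ in the set, let $m_\ell$ count its points that lie on no later line of the set. Then $\sum_\ell m_\ell\le qW$. By the inequality of arithmetic and geometric means, the set is compatible with probability

$$\prod_\ell\frac{m_\ell}q\le\Big(\frac W\tau\Big)^\tau .$$

The probability that some set of $\tau$ lines is compatible is therefore at most $(\mathrm eqW^2/\tau^2)^\tau\le(\mathrm e/4)^\tau$.

Each point has an owner with probability at least $1-1/\mathrm e$. So with probability at least $1/4$, at least half of the points have owners. For large $q$ we can thus fix the ownership so that at least $qW/2$ points are owned and every compatible set has at most $2W\sqrt q$ lines.

Consider a regular run with all cut-offs at least $1/4$. A node goes down only after spending at least $2qc$, while its transmissions of energy 1 cost at most $qc$ in total. Suppose that, at the start of a block, no surviving node has made a transmission of energy $\rho$. If the line is used, the only node that can go down in the block is the point it owns, and by regularity that point does go down. The supposition then holds at the start of the next block, and so by induction it always holds.

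Every used line therefore brings down its owned point, and the used lines form a compatible set. Hence $L\le2W\sqrt q\,c$, and (9) gives $\mathbb EL\le3W\sqrt q\,c$ for large $R$.

An off-line solution chooses one owner for each owned point and sends $c/8$ messages on each chosen line. A node spends at most $(\rho+q)c/8<2qc$, and the total carried is at least $qWc/16$. The ratio is $\Omega(\sqrt q)=\Omega(\sqrt\rho)$. ■
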